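\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\renewcommand{\vec}{\mathbf}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\newcommand{\catt}{c_{\text{att}}}
\newcommand{\csep}{c_{\text{sep}}}
\newcommand{\SNR}{\mathtt{SNR}}
\newcommand{\INR}{\mathtt{INR}}
\newcommand{\snr}{\mathtt{snr}}
\newcommand{\Csum}{C_\Sigma}

\begin{document}

\title{Asymptotic Sum-Capacity of IID Gaussian Interference Networks by Permuting the Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study an $n$-user Gaussian interference network with IID transmitter positions, independent IID receiver positions, and uniform fast-fading phases known to all nodes. We give a short proof of the theorem of Aldridge, Johnson and Piechocki that, under spatial separation and power law attenuation, the per-user sum-capacity $\Csum/n$ tends in probability to $\frac12\EE\log(1+2\SNR)$. Our proof needs only that this expectation is finite.

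Achievability is due to Nazer et al. For the converse, we permute the receivers to see that $k$ given users, with direct links below a threshold, avoid all of Jafar's bottleneck links with probability at most $1/k!$. Integrating over the threshold then bounds every achievable rate vector at once.
\end{abstract}

\section{Introduction}

For several models of a large random interference network, the sum-capacity $\Csum$ can be found to first order in the number of users $n$. Jafar obtained such a result for networks with equal direct links:

\begin{theorem}[\cite{jafar}, Section IV-B]
In a phase-fading Gaussian interference network, let every $\SNR$ equal a constant $\snr$, and let the $\INR$s be IID, with positive probability of lying in each neighbourhood of $\snr$. Then $\Csum/n\to\frac12\log(1+2\snr)$ in probability.
\end{theorem}

Johnson, Aldridge and Piechocki \cite{johnson} let the link strengths be determined by node positions, taken uniform on a bounded region with smooth boundary. The same authors then gave a version for general position distributions (the terms are defined in Section II):

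\begin{theorem}[\cite{aldridge}, Theorem 3] \label{thm:ajp}
In a spatially separated IID network with power law attenuation, $\Csum/n\to\frac12\EE\log(1+2\SNR)$ in probability.
\end{theorem}

The purpose of this paper is to prove Theorem \ref{thm:ajp} simply. The argument gives a little more:

\begin{theorem} \label{thm:main}
Consider an IID network, with uniform fast-fading phases known to all nodes and any measurable attenuation function. If $E=\frac12\EE\log(1+2\SNR)$ is finite, then
\begin{equation} \label{eq:main}
  \EE\left|\frac{\Csum}{n}-E\right|\to0\quad\text{as $n\to\infty$.}
\end{equation}
If the network is spatially separated and has power law attenuation, then $E$ is finite and the left side of \eqref{eq:main} is $O(n^{-1/2}\log n)$.
\end{theorem}

Theorem \ref{thm:ajp} follows by Markov's inequality.

As in all three earlier papers, the direct part comes from the ergodic interference alignment of Nazer, Gastpar, Jafar and Vishwanath \cite{nazer}, and the converse starts from Jafar's \emph{bottleneck links}, each of which limits the combined rate of two users. The difficulty is to pass from pairs of users to the whole network.

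In \cite{johnson} this is done geometrically. Space is cut into boxes, the number of users in each box is estimated, users in neighbouring boxes are matched, and the boundary and the unmatched users are treated separately. In \cite{aldridge} (see also \cite[Chapter 4]{thesis}) the bottleneck constraints are added up, and the sum is controlled by variance estimates, conditional on no $\SNR$ being very large. That calculation concerns a rate vector fixed before the nodes are placed. A bound on $\Csum$ must also cover rate vectors that depend on the placement.

We look instead at sets of users that contain \emph{no} bottleneck link. In such a set, the correct pairing of transmitters with receivers can be read off from the link strengths. But all $k!$ pairings of $k$ users are statistically alike, so these sets are rare, and the largest has expected size at most $3\sqrt n$. Users who beat their interference alignment rates form sets of exactly this kind. No geometry, matching, conditioning or variance estimate is needed for the converse. The count we use is the classical first-moment bound for the longest increasing subsequence of a random permutation (see \cite[Chapter 1]{romik}); our contribution is its application to bottleneck links.

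Section II sets out the model, and Section III recalls the direct part. Section IV proves the converse and Theorem \ref{thm:main}. Section V has some closing remarks.

\section{Model}

We work in the model of \cite{aldridge}. Logarithms are to base $2$, and $x^+=\max(x,0)$.

\subsection{Node position model}

\begin{definition}
Let $\PP_T$ and $\PP_R$ be probability distributions on $\RR^d$. In an \emph{IID network}, the transmitter positions $\vec T_1,\dots,\vec T_n$ have law $\PP_T$, the receiver positions $\vec R_1,\dots,\vec R_n$ have law $\PP_R$, and all $2n$ positions are independent. The network is \emph{spatially separated} if, for some $\beta,\csep>0$,
\[ \PP(\|\vec T_1-\vec R_1\|\le\rho)\le\csep\rho^\beta\quad\text{for all $\rho>0$.} \]
\end{definition}

User $i$ consists of transmitter $i$ and receiver $i$.

\subsection{Transmission model}

\begin{definition}
An \emph{attenuation function} is a measurable map $a\colon[0,\infty)\to[0,\infty]$. We have \emph{power law attenuation} if, for some $\alpha,\catt>0$,
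\[ a(\rho)\le\catt\rho^{-\alpha}\quad\text{for all $\rho>0$.} \]
\end{definition}

The link $i\to j$, from transmitter $i$ to receiver $j$, has strength $\INR_{ij}=a(\|\vec T_i-\vec R_j\|)$. We allow $i=j$ here, and write $\SNR_i=\INR_{ii}$. Put
\[ S_{ij}=\tfrac12\log(1+2\INR_{ij}),\qquad E=\EE S_{11}. \]
The $S_{ij}$ all have the same law, and the $S_{ii}$ are IID. When $E<\infty$, all strengths are almost surely finite.

At time $t$, receiver $j$ observes
\[ Y_j[t]=\sum_{i=1}^n\exp(\ii\Theta_{ij}[t])\sqrt{\INR_{ij}}\,X_i[t]+Z_j[t]. \]
The phases $\Theta_{ij}[t]$ are uniform on $[0,2\pi]$ and the noises $Z_j[t]$ are standard complex Gaussian. They are independent of one another and of the positions and messages. Every node knows the strengths, which do not change with time, and learns the phases as they occur.

In a code of block length $m$, the messages $W_1,\dots,W_n$ are independent and uniform. The codeword $X_i=(X_i[1],\dots,X_i[m])$ is a function of $W_i$ and the phases, and satisfies $\frac1m\sum_t|X_i[t]|^2\le1$. For a given placement, a rate vector $\vec r=(r_1,\dots,r_n)$ is \emph{achievable} if it can be approached by codes whose average error probability tends to $0$ as $m\to\infty$. The sum-capacity $\Csum$ is the supremum of $\sum_ir_i$ over achievable $\vec r$.

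\section{Proof: direct part}

We quote the same achievability result as \cite{aldridge}.

\begin{theorem}[\cite{nazer}, Theorem 3] \label{thm:nazer}
For the channel of Section II-B with any fixed finite strengths, the rate vector $(S_{11},\dots,S_{nn})$ is achievable.
\end{theorem}

(The scheme sends each symbol twice, at times when the direct phases nearly agree and the cross phases are nearly opposite. Adding the two outputs cancels the interference.)

Hence the gap
\begin{equation} \label{eq:gap}
  \Delta=\frac{\Csum}{n}-\frac1n\sum_{i=1}^nS_{ii}
\end{equation}
is nonnegative. If $E<\infty$, the law of large numbers gives $\frac1n\sum_iS_{ii}\to E$ in $L^1$. So \eqref{eq:main} will follow once we show that $\EE\Delta\to0$.

\section{Proof: converse part}

We first bound the rates across a bottleneck link, then show that sets without such links are small, and finally integrate.

\subsection{Bottleneck links}

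We use the bottleneck links of \cite{jafar,aldridge}, but let the threshold vary.

\begin{definition}
For $\theta\ge0$ and $i\ne j$, the link $j\to i$ is a \emph{$\theta$-bottleneck} if
\[ S_{ii}\le\theta\quad\text{and}\quad S_{jj}\le S_{ji}\le\theta. \]
\end{definition}

The next lemma is known: see \cite[Lemma 1]{jafar} and \cite[Lemma 2.1]{johnson}. We include a proof for completeness.

\begin{lemma} \label{lem:links}
Fix the placement, and let $\vec r$ be achievable. Then $r_i\le2S_{ii}$ for every $i$, and $r_i+r_j\le2\theta$ for every $\theta$-bottleneck $j\to i$.
\end{lemma}

\begin{IEEEproof}
The first claim follows from the single-user bound $r_i\le\log(1+\SNR_i)$.

For the second, let $G$ consist of all the phases and all messages other than $W_i$ and $W_j$. Given $(W_i,G)$, we can remove every signal but $X_j$ from $Y_i$ and $Y_j$, and undo the phases. This leaves $X_j$ in standard Gaussian noise, with strength $\INR_{ji}$ at receiver $i$ and strength $\SNR_j\le\INR_{ji}$ at receiver $j$. The weaker observation can be simulated from the stronger by scaling and adding independent noise, so
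\[ I(W_j;Y_j\mid W_i,G)\le I(W_j;Y_i\mid W_i,G). \]
By Fano's inequality and the chain rule,
\begin{align*}
  m(r_i+r_j)-o(m)&\le I(W_i;Y_i\mid G)+I(W_j;Y_j\mid W_i,G)\\
   &\le I(W_i,W_j;Y_i\mid G)\\
   &=h(Y_i\mid G)-h(Z_i).
\end{align*}
Given $G$, the codewords $X_i$ and $X_j$ are independent and all others are fixed. The conditional variance of $Y_i[t]$, averaged over $t$, is therefore at most $1+\SNR_i+\INR_{ji}$. Since the Gaussian maximises entropy and $\log$ is concave,
\begin{align*}
  r_i+r_j&\le\log(1+\SNR_i+\INR_{ji})\\
   &=\log\tfrac12\big(2^{2S_{ii}}+2^{2S_{ji}}\big)\le2\theta.
\end{align*}
\end{IEEEproof}

\subsection{A counting lemma}

\begin{definition}
A set $A$ of users is \emph{$\theta$-free} if $S_{jj}\le\theta$ for every $j\in A$, and no link between two users of $A$ is a $\theta$-bottleneck. Let $L_\theta$ be the largest size of a $\theta$-free set.
\end{definition}

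\begin{lemma} \label{lem:free}
In any IID network, $\EE L_\theta\le3\sqrt n$ for all $\theta\ge0$.
\end{lemma}

\begin{IEEEproof}
Fix a set $A$ of $k$ users. For each permutation $\pi$ of $A$, let $F_\pi$ be the event that, for every $j\in A$,
\[ \pi(j)\text{ is the unique maximiser of $S_{ji}$ over }\{i\in A:S_{ji}\le\theta\}. \]
These $k!$ events are disjoint, since the maximisers determine $\pi$. They are equally likely, since permuting the positions $(\vec R_i)_{i\in A}$ does not change the law of the network. Moreover, $A$ is $\theta$-free exactly when $F_{\mathrm{id}}$ occurs. Hence
\[ \PP(A\text{ is $\theta$-free})\le\frac1{k!}. \]

Every subset of a $\theta$-free set is $\theta$-free, so there are at least $2^{L_\theta}$ such sets. By Jensen's inequality,
\[ 2^{\EE L_\theta}\le\EE2^{L_\theta}\le\sum_{k=0}^n\binom nk\frac1{k!}
   \le\sum_{k=0}^\infty\bigg(\frac{n^{k/2}}{k!}\bigg)^2\le e^{2\sqrt n}. \]
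As $e^2<2^3$, the lemma follows.
\end{IEEEproof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

\begin{IEEEproof}
Suppose $E<\infty$. Fix the placement and any achievable $\vec r$. For each $\theta\ge0$, the set
\[ A_\theta=\{i:S_{ii}\le\theta<r_i\} \]
is $\theta$-free. Indeed, any two of its users have $r_i+r_j>2\theta$, so by Lemma \ref{lem:links} they are not joined by a $\theta$-bottleneck. Thus $|A_\theta|\le L_\theta$.

Now $(r_i-S_{ii})^+$ is the length of the set of $\theta$ for which $i\in A_\theta$. For any $M>0$, the part of this set above $M$ has length at most $(r_i-M)^+\le(2S_{ii}-M)^+$. Summing over $i$,
\begin{equation} \label{eq:key}
  \sum_{i=1}^n(r_i-S_{ii})^+\le\int_0^ML_\theta\,\mathrm d\theta+\sum_{i=1}^n(2S_{ii}-M)^+.
\end{equation}
The right side does not involve $\vec r$, so it is an upper bound for $n\Delta$. Taking expectations and using Lemma \ref{lem:free},
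\begin{equation} \label{eq:bound}
  \EE\Delta\le\frac{3M}{\sqrt n}+\EE(2S_{11}-M)^+.
\end{equation}
With $M=n^{1/4}$, both terms tend to $0$, the second by dominated convergence. This proves \eqref{eq:main}.

Finally, assume spatial separation and power law attenuation in place of $E<\infty$, and put $\gamma=\beta/\alpha$. For $u\ge1$,
\begin{align*}
  \PP(2S_{11}>u)&\le\PP(\SNR_1>2^{u-2})\\
   &\le\PP\big(\|\vec T_1-\vec R_1\|\le(\catt2^{2-u})^{1/\alpha}\big)\\
   &\le\csep(4\catt)^\gamma\,2^{-\gamma u}.
\end{align*}
So $S_{11}$ has finite mean and variance, and \eqref{eq:bound} applies. Integrating the tail gives $\EE(2S_{11}-M)^+=O(2^{-\gamma M})$, and the choice $M=1+\gamma^{-1}\log n$ yields $\EE\Delta=O(n^{-1/2}\log n)$. Finite variance gives $\EE|\frac1n\sum_iS_{ii}-E|=O(n^{-1/2})$. By \eqref{eq:gap}, these two estimates give the stated rate.
\end{IEEEproof}

\section{Conclusion}

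We have derived the limit of $\Csum/n$ for IID networks with $E<\infty$ from a two-user bound and one symmetry. The proof also controls individual rates. By \eqref{eq:key}, the total amount by which users exceed their interference alignment rates, maximised over the capacity region, has mean $o(n)$.

The proof of \eqref{eq:main} uses just two properties of the random matrix $(S_{ij})$: its law is unchanged by permuting the columns, and its diagonal entries are IID with a finite mean not depending on $n$. Both persist in the Rayleigh fading variant of \cite[Section V]{aldridge}, where each strength is multiplied by $|H_{ij}|^2$, with the $H_{ij}$ IID standard complex Gaussians that are independent of the positions and constant in time. The mean stays finite because $1+2xy\le(1+x)(1+2y)$ for $x,y\ge0$. So \eqref{eq:main} holds there too, with the fading included in the definition of $E$.

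We have not determined whether the bound $\EE\Delta=O(n^{-1/2}\log n)$, proved under spatial separation and power law attenuation, is sharp.

\end{document}
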